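\documentclass[12pt,journal,final,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}

\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\defeq}{\triangleq}
\newcommand{\eps}{\varepsilon}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{Adaptive Alternating Divergence Minimization\\ Without a Positivity Floor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
From a positive starting point, alternating minimization of the divergence between two compact convex sets of distributions on a finite alphabet converges to the optimal value, even if some probabilities tend to zero. Niesen, Shah, and Wornell analyzed an adaptive version in which the sets vary with time and converge in Hausdorff distance. They assumed that all probabilities stay above a fixed positive floor.

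We determine how far this assumption can be relaxed. Suppose only that the starting point is positive and that each set, including the two limits, contains a positive distribution. Let $r_n\to0$ be a positive bound on the distance of the first set from its limit. We show that convergence to the optimal value is guaranteed if and only if $nr_n\to0$, and that convergence along a subsequence is guaranteed if and only if $\liminf_n\sum_{k\le n}r_k/\log n=0$. The rate of the second set plays no role, and the counterexamples have four letters. For $r_n=n^{-\gamma}$ with $0<\gamma\le1$, a floor $\exp(-o(1/r_n))$ restores the guarantee, while a floor $\exp(-c/r_n)$ does not, for any $c>0$. We also give a linear constraint, estimated from i.i.d.\ samples, for which the algorithm almost surely fails to converge.
\end{abstract}

\section{Introduction}

\subsection{Background}

Channel capacities, rate distortion functions, and maximum likelihood mixture weights can all be computed by minimizing a divergence over two convex sets \cite{ct,cs}. Given compact convex sets $\cP,\cQ$ of distributions on a finite alphabet $\Sigma$, one seeks
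\begin{equation*}
D^*\defeq\min_{(P,Q)\in\cP\times\cQ}D(P\Vert Q),
\qquad
D(P\Vert Q)\defeq\sum_{\sigma\in\Sigma}P(\sigma)\log\frac{P(\sigma)}{Q(\sigma)}.
\end{equation*}
Csisz\'ar and Tusn\'ady \cite{ct} proved that minimizing over $P$ and $Q$ in turn, from a positive starting point, drives the divergence to $D^*$. The sets may touch the boundary of the simplex, and the iterates may approach it.

Niesen, Shah, and Wornell \cite{nsw} considered the case in which only approximations $\cP_n,\cQ_n$ of the two sets are available at time $n$. Their Adaptive Alternating Minimization (AAM) algorithm is
\begin{equation}
\label{eq:aam}
P_n=\mathop{\rm arg\,min}_{P\in\cP_n}D(P\Vert Q_{n-1}),
\qquad
Q_n=\mathop{\rm arg\,min}_{Q\in\cQ_n}D(P_n\Vert Q).
\end{equation}
For distributions, their result reads as follows. Here $d_H$ is the Hausdorff distance.

\begin{theorem}[{\cite[Theorem 4 and Section IV-A]{nsw}}]
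\label{thm:nsw}
Let $\cP_n\to\cP$ and $\cQ_n\to\cQ$ in $d_H$, where all sets are compact and convex. Suppose there is $b>0$ such that every entry of every member of these sets is at least $b$. Then
\begin{equation}
\label{eq:liminf}
\liminf_{n\to\infty}D(P_n\Vert Q_n)=D^*.
\end{equation}
Let $\omega$ be the modulus of continuity of $D$ on distributions with entries at least $b$. If also $\sum_n\omega\big(2d_H(\cP_n,\cP)+2d_H(\cQ_n,\cQ)\big)<\infty$, then
\begin{equation}
\label{eq:lim}
\lim_{n\to\infty}D(P_n\Vert Q_n)=D^*.
\end{equation}
\end{theorem}

We call $b$ a \emph{floor}. It makes $D$ uniformly continuous, and it has no counterpart in \cite{ct}. It also excludes every problem whose solution has a zero entry.

\subsection{Our Contribution}

We ask what remains of Theorem~\ref{thm:nsw} without the floor. We assume instead that $Q_0$ is positive and that every set, including $\cP$ and $\cQ$, contains at least one positive distribution. The problem is then still well posed, in that the minimum over $\cP_n\times\cQ_n$ tends to $D^*$. The algorithm, however, can fail.

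Our main result, Theorem~\ref{thm:main}, says exactly when. Let $\{r_n\}$ be any positive sequence tending to zero. The bound $d_H(\cP_n,\cP)\le r_n$ guarantees \eqref{eq:lim} if and only if $nr_n\to0$. It guarantees \eqref{eq:liminf} if and only if $\liminf_n\sum_{k\le n}r_k/\log n=0$. In particular, for every $c>0$, perturbations of size $c/n$ can make the algorithm converge to a wrong value. By contrast, $\cQ_n$ may converge arbitrarily slowly.

The main counterexample is a segment that rocks from side to side near a point where two probabilities $x$ and $y$ vanish. Without the rocking, each iteration lowers $\log(1/xy)$ by a bounded amount, and the iterates eventually escape. With it, each iteration also multiplies $\log(1/xy)$ by $1+\Theta(r_n)$. A variant on three letters has limit sets for which the classical algorithm terminates after two iterations.

We then find how fast a floor may vanish for regular rates such as $n^{-\gamma}$ with $0<\gamma\le1$ (Theorem~\ref{thm:floor}). Finally, we consider estimated linear constraints. Perturbing only the right-hand sides of equality constraints is harmless (Theorem~\ref{thm:parallel}). Estimating one coefficient of an inequality by a sample mean can destroy \eqref{eq:lim} almost surely (Theorem~\ref{thm:iid}).

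The closest negative result we know is due to Chen, Li, and So \cite{cls}. They show that Bregman proximal methods on a fixed problem can stay near a nonoptimal boundary point for any prescribed finite time. We show that vanishing perturbations can make such a point attract the iterates forever in a convex problem, and we identify the rates at which they can. Sensitivity of entropic mirror descent to its initialization is studied in \cite{vssk}.

Positive results are known for moving sets in Hilbert space \cite{dm} and for drifting smooth convex objectives \cite{kmt}. In those settings the cost has no boundary singularity. Inexact Bregman methods \cite{eck} allow errors that are small in the optimality conditions, which near the boundary is not implied by a small Hausdorff distance. Floors are also a familiar device for tracking in online learning \cite{hw}. We are not aware of earlier necessary conditions for the convergence of \eqref{eq:aam}.

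\subsection{Organization}

Section~\ref{sec:prelim} fixes notation and gives two lemmas. Section~\ref{sec:main} states and proves the main result. Section~\ref{sec:floor} treats vanishing floors, and Section~\ref{sec:est} treats estimated constraints. Section~\ref{sec:concl} concludes.

\section{Notations and Technical Preliminaries}
\label{sec:prelim}

Let $\cM$ be the set of distributions on the finite set $\Sigma$. We use the metric $\max_\sigma|P(\sigma)-Q(\sigma)|$ and the Hausdorff distance $d_H$ that it induces. Logarithms are natural. Logarithms, ratios, and inequalities of vectors are taken entrywise, and $\ip{P}{g}\defeq\sum_\sigma P(\sigma)g(\sigma)$.

A distribution is \emph{positive} if all its entries are. A subset of $\cM$ is \emph{admissible} if it is compact, convex, and contains a positive distribution. For admissible $\cB$, put
\begin{equation*}
D(P\Vert\cB)\defeq\min_{Q\in\cB}D(P\Vert Q)<\infty .
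\end{equation*}
The minimum is attained because $D$ is lower semicontinuous on $\cM\times\cM$.

\subsection{Some Lemmas}

The first lemma contains the three and four point properties of \cite{ct}. We include the proof because we need \eqref{eq:four} for every $P\in\cM$.

\begin{lemma}[\cite{ct}]
\label{lem:ct}
Let $\cA,\cB$ be admissible and let $Q'$ be positive. Then $D(\cdot\Vert Q')$ has a unique minimizer $\widetilde P$ on $\cA$, and $D(\widetilde P\Vert\cdot)$ has a unique minimizer $\widetilde Q$ on $\cB$. Both are positive, and
\begin{align}
D(P\Vert\widetilde P)+D(\widetilde P\Vert Q')&\le D(P\Vert Q')&&\text{for all }P\in\cA,\label{eq:three}\\
D(P\Vert\widetilde Q)&\le D(P\Vert\widetilde P)+D(P\Vert\cB)&&\text{for all }P\in\cM.\label{eq:four}
\end{align}
\end{lemma}

\begin{proof}
The function $D(\cdot\Vert Q')$ is continuous and strictly convex. At a point with a zero entry, its derivative toward a positive point is $-\infty$. The function $D(\widetilde P\Vert\cdot)$ is strictly convex on positive distributions and infinite elsewhere. This gives existence, uniqueness, and positivity.

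The first-order conditions are $\ip{P-\widetilde P}{\log(\widetilde P/Q')}\ge0$ for $P\in\cA$ and $\ip{\widetilde P}{Q/\widetilde Q}\le1$ for $Q\in\cB$. The first is \eqref{eq:three}. If $Q\in\cB$ attains $D(P\Vert\cB)$, the second and Jensen's inequality give
\begin{equation*}
D(P\Vert\widetilde Q)-D(P\Vert\widetilde P)-D(P\Vert Q)
=\sum_{\sigma:P(\sigma)>0}P(\sigma)\log\frac{\widetilde P(\sigma)Q(\sigma)}{\widetilde Q(\sigma)P(\sigma)}\le0 .\qedhere
\end{equation*}
\end{proof}

\begin{lemma}
\label{lem:cont}
Let $\cB_n\to\cB$ in $d_H$, with all sets admissible. Then $D(\cdot\Vert\cB)$ is continuous on $\cM$, and $D(\cdot\Vert\cB_n)$ converges to it uniformly.
\end{lemma}

\begin{proof}
Choose $\lambda>0$ and $Q^\circ\in\cB$ with $Q^\circ\ge2\lambda$. For $t\in(0,1)$, the function
\begin{equation*}
P\mapsto\min_{Q\in\cB}D\big(P\Vert(1-t)Q+tQ^\circ\big)
\end{equation*}
is continuous. It lies between $D(P\Vert\cB)$ and $D(P\Vert\cB)-\log(1-t)$. Letting $t\to0$ proves continuity.

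For large $n$ we have $t_n\defeq d_H(\cB_n,\cB)/\lambda<1$, and $\cB_n$ contains some $Q_n^\circ\ge\lambda$. Given $Q\in\cB$, let $\widehat Q$ be a nearest point of $\cB_n$. Then $(1-t_n)\widehat Q+t_nQ_n^\circ$ lies in $\cB_n$ and is at least $(1-t_n)Q$. Hence $D(P\Vert\cB_n)\le D(P\Vert\cB)-\log(1-t_n)$ for all $P$. The same argument applies with $\cB$ and $\cB_n$ exchanged.
\end{proof}

\section{Adaptive Minimization Without a Floor}
\label{sec:main}

\subsection{Problem Statement}

An \emph{instance} consists of a finite alphabet, admissible sets $\cP$, $\cQ$, $\{\cP_n\}_{n\ge1}$, $\{\cQ_n\}_{n\ge0}$ with $\cP_n\to\cP$ and $\cQ_n\to\cQ$ in $d_H$, and a positive starting point $Q_0\in\cQ_0$. We write
\begin{equation*}
\eps_n\defeq d_H(\cP_n,\cP),\qquad f_n\defeq D(\cdot\Vert\cQ_n),\qquad f\defeq D(\cdot\Vert\cQ).
\end{equation*}
Thus $D^*=\min_{\cP}f$, and $\min_{\cP_n}f_n\to D^*$ by Lemma~\ref{lem:cont}. We want to know which bounds on $\eps_n$ imply \eqref{eq:liminf} or \eqref{eq:lim}.

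\subsection{Algorithm}

By Lemma~\ref{lem:ct}, the AAM iterates \eqref{eq:aam} of an instance are unique and positive. Put $v_n\defeq D(P_n\Vert Q_n)=f_n(P_n)$. Lemma~\ref{lem:cont} gives
\begin{equation}
\label{eq:vf}
v_n=f(P_n)+o(1),\qquad
D(P_n\Vert Q_{n-1})\ge f_{n-1}(P_n)=v_n+o(1).
\end{equation}
Every limit point of $\{P_n\}$ lies in $\cP$, so $\liminf_nv_n\ge D^*$ always holds.

\subsection{Necessary and Sufficient Conditions for Convergence}

\begin{theorem}
\label{thm:main}
Let $\{r_n\}_{n\ge1}$ be positive with $r_n\to0$. Consider all instances with $\eps_n\le r_n$ for every $n\ge1$.
\begin{itemize}
\item[(a)] All of them satisfy $\lim_nD(P_n\Vert Q_n)=D^*$ if and only if
\begin{equation}
\label{eq:conda}
\lim_{n\to\infty}nr_n=0 .
\end{equation}
\item[(b)] All of them satisfy $\liminf_nD(P_n\Vert Q_n)=D^*$ if and only if
\begin{equation}
\label{eq:condb}
\liminf_{n\to\infty}\frac1{\log n}\sum_{k=1}^nr_k=0 .
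\end{equation}
\end{itemize}
When a condition fails, there is a counterexample with $|\Sigma|=4$ in which $\cQ_n=\cQ$ for all $n$, all sets are polytopes, and the conclusion fails for every positive $Q_0\in\cQ$.
\end{theorem}

\begin{remark}
The rate $r_n=1/(n\log(n+1))$ is not summable but satisfies both conditions. The rate $r_n=c/n$ satisfies neither. A summable sequence always satisfies \eqref{eq:condb}, but it may equal $1/n$ on a sparse set of times and so violate \eqref{eq:conda}. Without a floor, summability is therefore neither necessary nor sufficient for \eqref{eq:lim}.
\end{remark}

\subsection{Proof of Theorem \ref{thm:main}: Sufficiency}

We measure how far each step is from satisfying the three point property on the limit set $\cP$. Let $g_n\defeq\log(P_n/Q_{n-1})$, and define
\begin{equation*}
\alpha_n\defeq\max_{P\in\cP}\big(v_n-\ip{P}{g_n}\big)^+,\qquad A_n\defeq\sum_{k=1}^n\alpha_k .
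\end{equation*}
Since $\ip{P}{g_n}=D(P\Vert Q_{n-1})-D(P\Vert P_n)$, every $P\in\cP$ satisfies
\begin{equation}
\label{eq:A}
D(P\Vert P_n)+v_n\le D(P\Vert Q_{n-1})+\alpha_n .
\end{equation}
Adding \eqref{eq:four} and summing over time, as in \cite{ct,nsw}, gives
\begin{equation}
\label{eq:B}
D(P\Vert Q_n)+\sum_{k=1}^nv_k\le D(P\Vert Q_0)+\sum_{k=1}^nf_k(P)+A_n .
\end{equation}

The second part of the next lemma shows that a noncritical level cannot be crossed upward infinitely often. This type of argument is standard in stochastic approximation \cite[Section 6]{ben}.

\begin{lemma}
\label{lem:defect}
If $\liminf_nA_n/n=0$, then $\liminf_nv_n=D^*$. If $\alpha_n\to0$, then $v_n\to D^*$.
\end{lemma}

\begin{proof}
For the first claim, let $P$ minimize $f$ on $\cP$ and divide \eqref{eq:B} by $n$.

Now let $\alpha_n\to0$, so that $\liminf_nv_n=D^*$. Suppose that $\limsup_nv_n>D^*$. For each $S\subset\Sigma$ that contains the support of some member of $\cP$, put
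\begin{equation*}
w_S\defeq\min\{f(P):P\in\cP,\ \operatorname{supp}P\subset S\}.
\end{equation*}
There are finitely many of these numbers. Choose $w\in(D^*,\limsup_nv_n)$ different from all of them. Then $v_{n-1}\le w<v_n$ for infinitely many $n$. Pass to a subsequence of such $n$ along which $P_{n-1}\to\bar P\in\cP$ and $Q_{n-1}\to\bar Q$. All limits below are along this subsequence.

Let $S\defeq\operatorname{supp}\bar P$. Lower semicontinuity gives $D(\bar P\Vert\bar Q)\le w$, so $\bar Q$ is positive on $S$. Hence $D(P\Vert\cdot)$ is finite and continuous at both $\bar P$ and $\bar Q$ whenever $\operatorname{supp}P\subset S$. Taking $P=\bar P$ in \eqref{eq:A} gives
\begin{equation*}
\limsup D(\bar P\Vert P_n)\le D(\bar P\Vert\bar Q)-w\le0 .
\end{equation*}
Thus $P_n\to\bar P$ by Pinsker's inequality. By \eqref{eq:vf}, both $v_{n-1}$ and $v_n$ tend to $f(\bar P)$, so $f(\bar P)=w$.

Let $P\in\cP$ have support in $S$. Take limits in \eqref{eq:A} at time $n$ and in \eqref{eq:four} at time $n-1$. This yields
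\begin{equation*}
D(P\Vert\bar P)+w\le D(P\Vert\bar Q)\le D(P\Vert\bar P)+f(P).
\end{equation*}
So $f(P)\ge w=f(\bar P)$. Hence $w=w_S$, a contradiction.
\end{proof}

We next relate $\alpha_n$ to the \emph{depth} $h_n\defeq\max_\sigma\log(1/Q_n(\sigma))$ of the iterate.

\begin{lemma}
\label{lem:depth}
For every instance there is a constant $C$ such that, for $n\ge1$,
\begin{equation*}
\alpha_n\le C\eps_nh_{n-1}+o(1),\qquad h_n\le C(n+A_n).
\end{equation*}
\end{lemma}

\begin{proof}
Choose $\lambda>0$ and $P^\circ\in\cP$ with $P^\circ\ge2\lambda$. For large $n$, the set $\cP_n$ contains some $P_n^\circ\ge\lambda$. By \eqref{eq:three},
\begin{equation}
\label{eq:foc}
\ip{P'}{g_n}\ge D(P_n\Vert Q_{n-1})\ge0\qquad\text{for all }P'\in\cP_n .
\end{equation}
Every entry of $g_n$ is at most $h_{n-1}$. Taking $P'=P_n^\circ$ then shows that every entry is at least $-h_{n-1}/\lambda$. Given $P\in\cP$, let $P'$ be a nearest point of $\cP_n$. By \eqref{eq:foc},
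\begin{equation*}
\ip{P}{g_n}\ge D(P_n\Vert Q_{n-1})-|\Sigma|\,\eps_nh_{n-1}/\lambda .
\end{equation*}
Together with \eqref{eq:vf}, this proves the first bound.

For the second, use \eqref{eq:B} with $P=P^\circ$. Here $v_k\ge0$, the numbers $f_k(P^\circ)$ are bounded, and $D(P^\circ\Vert Q_n)\ge2\lambda h_n-\log|\Sigma|$.
\end{proof}

The two bounds combine to give
\begin{equation}
\label{eq:loop}
\alpha_n\le C^2r_n(n+A_{n-1})+o(1).
\end{equation}

Assume \eqref{eq:conda}. Then $\alpha_n\le\zeta_n(1+A_{n-1}/n)$ for some $\zeta_n\to0$. Once $\zeta_n\le1/2$, we have $\alpha_n\le\max\{1,\alpha_1,\dots,\alpha_{n-1}\}$. So $\{\alpha_n\}$ is bounded, and hence so is $\{A_{n-1}/n\}$. Therefore $\alpha_n\to0$, and Lemma~\ref{lem:defect} gives \eqref{eq:lim}.

Assume \eqref{eq:condb}, and suppose that \eqref{eq:liminf} fails. By Lemma~\ref{lem:defect}, there is $\delta>0$ with $A_{n-1}\ge\delta n$ for all large $n$. The $o(1)$ term in \eqref{eq:loop} is then eventually at most $A_{n-1}/(2n)$. With $C'\defeq C^2(1+1/\delta)$, we get for large $n$
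\begin{equation*}
A_n\le\Big(1+C'r_n+\frac1{2n}\Big)A_{n-1}.
\end{equation*}
Consequently
\begin{equation*}
\log(\delta n)\le\log A_n\le C'\sum_{k=1}^nr_k+\frac12\log n+O(1),
\end{equation*}
which contradicts \eqref{eq:condb}.

\subsection{Proof of Theorem \ref{thm:main}: Necessity in Part (a)}
\label{sec:jump}

Both counterexamples use $\Sigma=\{1,2,3,4\}$. For $x,y\ge0$ with $z\defeq1-x-y\ge0$, let
\begin{equation*}
P[x,y]\defeq\Big(x,y,\frac{3z}4,\frac z4\Big),\qquad
Q[x,y]\defeq\Big(x,y,\frac z2,\frac z2\Big).
\end{equation*}
The symbols $z'$ and $z_n$ are defined from $(x',y')$ and $(x_n,y_n)$ in the same way. With $\kappa\defeq\frac34\log\frac32+\frac14\log\frac12\in(0,\log2)$, the divergence $D(P[x,y]\Vert Q[x',y'])$ equals
\begin{equation}
\label{eq:phi}
x\log\frac x{x'}+y\log\frac y{y'}+z\log\frac z{z'}+\kappa z .
\end{equation}
We write $P_n=P[x_n,y_n]$.

Given real numbers $t_n\le1$ with $t_n\to0$, let $\cP$ be the set of all $P[x,y]$, and let
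\begin{equation}
\label{eq:jumpsets}
\cP_n\defeq\{P[x,y]:z\ge t_nx\},\qquad
\cQ_n=\cQ\defeq\{Q[x,x]:0\le x\le\tfrac12\}.
\end{equation}
These sets are admissible. If $t_n\le0$, then $\cP_n=\cP$. If $t_n>0$, then $P[(1-t_n)x,y]\in\cP_n$ for every $P[x,y]\in\cP$. Hence $\eps_n\le t_n^+$. The sets $\cP$ and $\cQ$ meet only in $P[\frac12,\frac12]$. So $D^*=0$, and this point is the only zero of $f$ on $\cP$.

\begin{lemma}
\label{lem:jump}
Suppose there are $c>0$ and an infinite set $N$ of times such that, for each $n\in N$, we have $t_n\ge c/n$ and $t_k\le0$ for $n/2<k<n$. Then the sets \eqref{eq:jumpsets} give $\limsup_nv_n>0$ for every positive $Q_0\in\cQ$.
\end{lemma}

\begin{proof}
Write $Q_0=Q[x_0,y_0]$ with $x_0=y_0$. By \eqref{eq:phi}, $Q_n=Q[q_n,q_n]$ with $q_n\defeq(1-z_n)/2$. Let $u_n\defeq z_n/(1-z_n)$.

The minimizer of $D(\cdot\Vert Q_{n-1})$ over all of $\cP$ has $(x,y,z)$ proportional to $(q_{n-1},q_{n-1},e^{-\kappa}z_{n-1})$. If it lies in $\cP_n$, then $u_n=e^{-\kappa}u_{n-1}$. Otherwise the constraint is active at $P_n$, so $z_n=t_nx_n$ and $u_n\le1$. Thus $u_n\le U\defeq\max\{1,u_0\}$ for all $n$, and
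\begin{equation}
\label{eq:zsmall}
z_{n-1}\le Ue^{-\kappa(n/2-1)}\qquad\text{for }n\in N.
\end{equation}

Fix $n\in N$. Moving $(x,y,z)$ along $(1,-1-t_n,t_n)$ preserves both $z-t_nx$ and the total mass. Since $P_n$ is positive, the derivative of \eqref{eq:phi} in this direction vanishes at $P_n$:
\begin{equation*}
\log\frac{x_n}{q_{n-1}}-(1+t_n)\log\frac{y_n}{q_{n-1}}+t_n\Big(\log\frac{z_n}{z_{n-1}}+\kappa\Big)=0 .
\end{equation*}
Using $z_n\ge t_nx_n$ and $\kappa\ge0$, we obtain
\begin{equation}
\label{eq:ratio}
(1+t_n)\log\frac{y_n}{x_n}\ge t_n\log\frac1{z_{n-1}}+t_n\log(t_nq_{n-1}).
\end{equation}
Along $N$, \eqref{eq:zsmall} gives $q_{n-1}\to1/2$, so the last term tends to zero. It also shows that the first term on the right has lower limit at least $c\kappa/2$. Hence, along $N$, the points $P_n$ eventually stay outside a neighborhood of $P[\frac12,\frac12]$. As $v_n=f(P_n)$ and $f$ is continuous, the claim follows.
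\end{proof}

If \eqref{eq:conda} fails, choose $c>0$ and times $n_j\ge c$ with $n_{j+1}\ge2n_j$ and $n_jr_{n_j}\ge c$. Set $t_{n_j}=c/n_j$, and set $t_n=0$ at all other times. Then $\eps_n\le r_n$, and Lemma~\ref{lem:jump} shows that \eqref{eq:lim} fails.

\subsection{Proof of Theorem \ref{thm:main}: Necessity in Part (b)}
\label{sec:trap}

For a parameter $a\in(0,1/8]$, let
\begin{equation}
\label{eq:trapsets}
\cP\defeq\{P[x,x]:0\le x\le a\},\qquad
\cQ_n=\cQ\defeq\{Q[x,y]:x,y,z\ge0\}.
\end{equation}
By \eqref{eq:phi}, the second step of \eqref{eq:aam} sends $P[x,y]$ to $Q[x,y]$, and $f(P[x,y])=\kappa z$. Hence $D^*=\kappa(1-2a)$. We will make $P_n$ converge to $P[0,0]$, which is the \emph{maximizer} of $f$ on $\cP$.

For $0<\eta\le a$ and $0\le\beta\le a^2$, define
\begin{equation*}
I^+(\eta,\beta)\defeq\big\{(x,y)=(\eta,0)+\tau(a+\eta,a):\ 0\le\tau\le1,\ xy\ge\beta\big\}.
\end{equation*}
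Since $xy$ increases with $\tau$, this is a segment with one endpoint at $\tau=1$. Let $I^-(\eta,\beta)$ be its image under the exchange of $x$ and $y$. The parameter $\beta$ is zero until Section~\ref{sec:floor}.

On $I^+(\eta,\beta)$ we have $\eta\le x-y\le2\eta$ and $z\ge1/2$. The set $P[I^\pm(\eta,\beta)]$ of corresponding distributions is admissible, and
\begin{equation}
\label{eq:haus}
d_H\big(P[I^\pm(\eta,\beta)],\cP\big)\le2\eta+2\sqrt\beta .
\end{equation}
Indeed, the distribution with parameter $\tau$ is within $2\eta$ of $P[\tau a,\tau a]$. The condition $xy\ge\beta$ retains every $\tau\ge\sqrt\beta/a$, and each $P[x,x]$ with $x<\sqrt\beta$ is within $2\sqrt\beta$ of $P[\sqrt\beta,\sqrt\beta]$.

\begin{lemma}
\label{lem:pump}
Let $x',y'>0$ with $z'\ge1/2$. Let $(x,y)$ minimize \eqref{eq:phi} over $I^+(\eta,\beta)$, where $\kappa$ may be any number in $[0,\log2]$. Put $K\defeq\log(64/a)$. Then $xy>0$, and either $xy=\beta$ or
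\begin{equation*}
\log\frac1{xy}\ge\log\frac1{x'y'}+\frac\eta a\log\frac1{x'}-K .
\end{equation*}
\end{lemma}

\begin{proof}
The derivative of \eqref{eq:phi} in $\tau$ tends to $-\infty$ as $\tau\to0$, so $xy>0$. If $xy>\beta$, then $\tau$ can be decreased, so the derivative at the minimizer is at most zero. With $\theta\defeq\eta/a\le1$, this says
\begin{equation*}
(1+\theta)\log\frac x{x'}+\log\frac y{y'}\le(2+\theta)\Big(\log\frac z{z'}+\kappa\Big)\le6\log2 .
\end{equation*}
Rearranging,
\begin{equation*}
\log\frac1{xy}\ge\log\frac1{x'y'}+\theta\log\frac1{x'}-\theta\log\frac1x-6\log2 .
\end{equation*}
Finally, $x\ge\eta$, and $\eta\log(1/\eta)$ increases on $(0,a]$. So $\theta\log(1/x)\le\log(1/a)$.
\end{proof}

We now alternate between the two segments. Let $\eta_n\defeq\min\{r_n/4,a\}$. For some $s\in(0,a]$, set $\cP_1\defeq\{P[s,s]\}$. For $n\ge2$, set
\begin{equation}
\label{eq:rock}
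\cP_n\defeq
\begin{cases}
P[I^+(\eta_n,\beta_n)],&n\text{ even},\\
P[I^-(\eta_n,\beta_n)],&n\text{ odd}.
\end{cases}
\end{equation}
Put $L_n\defeq\log(1/(x_ny_n))$. For even $n$ we have $x_{n-1}\le y_{n-1}$, and hence $\log(1/x_{n-1})\ge L_{n-1}/2$. For odd $n$ the same holds with $x$ and $y$ exchanged. Lemma~\ref{lem:pump} therefore gives, for $n\ge2$,
\begin{equation}
\label{eq:rec}
L_n\ge\min\Big\{\log\frac1{\beta_n},\ \Big(1+\frac{\eta_n}{2a}\Big)L_{n-1}-K\Big\},
\end{equation}
where $\log(1/0)=\infty$. Since $|x_n-y_n|\le2\eta_n\to0$,
\begin{equation}
\label{eq:trapped}
L_n\to\infty\quad\text{implies}\quad P_n\to P[0,0]\ \text{ and }\ v_n\to\kappa=D^*+2a\kappa .
\end{equation}

Suppose \eqref{eq:condb} fails. Then there is $c>0$ with $\sum_{k\le n}r_k\ge c\log n$ for all large $n$. Take $\beta_n=0$ and $a\defeq\min\{1/8,\,r_1/2,\,c/24\}$. We have $\eps_1\le2a\le r_1$, and \eqref{eq:haus} gives $\eps_n\le r_n$ for $n\ge2$.

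Let $G_n\defeq\prod_{k=2}^n(1+\eta_k/(2a))$. We have $\log(1+u)\ge2u/3$ on $[0,1/2]$, and $\eta_k=r_k/4$ for large $k$. Hence
\begin{equation*}
\log G_n\ge\frac1{12a}\sum_{k=1}^nr_k-O(1)\ge2\log n-O(1),
\end{equation*}
and so $\sum_n1/G_n<\infty$. Dividing \eqref{eq:rec} by $G_n$ and summing gives
\begin{equation}
\label{eq:sum}
\frac{L_n}{G_n}\ge L_1-K\sum_{k=2}^\infty\frac1{G_k}.
\end{equation}
Since $L_1=2\log(1/s)$, we can choose $s$ so small that the right side is at least $1$. Then $L_n\ge G_n\to\infty$, whatever $Q_0$ is. By \eqref{eq:trapped}, \eqref{eq:liminf} fails. This completes the proof of Theorem~\ref{thm:main}.

\begin{remark}
The singleton $\cP_1$ serves only to erase the starting point. Suppose \eqref{eq:rock} is used for $n=1$ as well, and $Q_0=Q[x_0,y_0]$ with $z_0\ge1/2$. Then Lemma~\ref{lem:pump} gives $L_1\ge L_0-K$. So every positive $Q_0\in\cQ$ in a neighborhood of $Q[0,0]$ is trapped.
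\end{remark}

\subsection{Two Further Examples}

The first example shows that the trap can occur even when the limit problem is trivial and its solution is positive.

\begin{example}
Let $\Sigma=\{1,2,3\}$ and $a=1/8$, and let
\begin{equation*}
\cP\defeq\{(x,x,1-2x):0\le x\le\tfrac18\},\qquad
\cQ_n=\cQ\defeq\{Q\in\cM:Q(3)=\tfrac78\}.
\end{equation*}
These segments cross at $(\frac1{16},\frac1{16},\frac78)$. The second step of \eqref{eq:aam} divides $(x,y)$ by $8(x+y)$. So the classical algorithm reaches the crossing point in two iterations from any positive start.

Now let $\eta_n\defeq\min\{1/8,1/(2n)\}$. Let $\cP_n$ consist of the distributions $(x,y,z)$ with $(x,y)\in I^+(\eta_n,0)$ for even $n$, and with $(x,y)\in I^-(\eta_n,0)$ for odd $n$. Then $\eps_n\le1/n$. Put $L_n'\defeq-\log(Q_n(1)Q_n(2))$, and assume $Q_0(2)\le Q_0(1)$. Lemma~\ref{lem:pump} with $\kappa=0$, and the bound $8(x_n+y_n)\ge8\eta_n\ge1/n$, give
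\begin{equation*}
L_n\ge(1+4\eta_n)L'_{n-1}-K,\qquad L'_n\ge L_n-2\log n .
\end{equation*}
The product $G_n\defeq\prod_{k\le n}(1+4\eta_k)$ is of order $n^2$, so $\sum_n(K+2\log n)/G_n<\infty$. As in \eqref{eq:sum}, both $L_n'$ and $L_n$ tend to infinity once $Q_0(2)$ is small enough. Then $P_n\to(0,0,1)$ and $v_n\to\log(8/7)$, although $D^*=0$.
\end{example}

The second example shows that if the limit set $\cP$ has no positive member, then no rate suffices, even for \eqref{eq:liminf}.

\begin{example}
Let $\Sigma=\{1,2,3,4\}$, $\cP\defeq\{P:P(3)=P(4)=0\}$, and $\cQ_n=\cQ\defeq\{Q:Q(1)=Q(2)\}$. Then $D^*=0$. Let $t_n\in(0,1/4)$ decrease to zero as fast as desired. For odd $n$, let
\begin{equation*}
\cP_n\defeq\{P:P(3)=t_nP(1),\ P(4)=e^{-1/t_{n+1}}\}.
\end{equation*}
For even $n$, exchange the letters $3$ and $4$. These sets are admissible, and $\eps_n\le2t_n$.

The second step of \eqref{eq:aam} averages the first two entries and keeps the last two. Differentiating along $\cP_n$, as in the derivation of \eqref{eq:ratio}, gives for $n\ge2$
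\begin{equation*}
(1+t_n)\log\frac{P_n(2)}{P_n(1)}=1+t_n\log\big(t_nQ_{n-1}(1)\big).
\end{equation*}
Since $Q_{n-1}(1)\to1/2$, we get $P_n\to(1,e,0,0)/(1+e)\notin\cQ$. Hence $\lim_nv_n>0$.
\end{example}

\section{Vanishing Floors}
\label{sec:floor}

\subsection{Setting}

Statistical errors are typically of order $n^{-1/2}$, far above the thresholds of Theorem~\ref{thm:main}. A floor repairs the algorithm at such rates, and it can be much lower than a constant.

\begin{theorem}
\label{thm:floor}
\begin{itemize}
\item[(a)] Suppose that, in an instance, every member of $\cQ_n$ has all entries at least $b_n>0$ for large $n$. If $\eps_n\log(1/b_{n-1})\to0$, then $D(P_n\Vert Q_n)\to D^*$.
\item[(b)] Let $c>0$. Let $r_n>0$ satisfy $r_n\to0$ and $\sup_{n\ge2}(1/r_n-1/r_{n-1})<\infty$. Then there is an instance on four letters with $\lim_nD(P_n\Vert Q_n)>D^*$ such that, for all large $n$,
\begin{equation*}
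d_H(\cP_n,\cP)+d_H(\cQ_n,\cQ)\le r_n
\end{equation*}
and every member of $\cP_n\cup\cQ_n$ has all entries at least $e^{-c/r_n}$.
\end{itemize}
\end{theorem}

For example, let $r_n=n^{-\gamma}$ with $0<\gamma\le1$. Then the floor $\exp(-n^\rho)$ guarantees \eqref{eq:lim} if $\rho<\gamma$, and does not even guarantee \eqref{eq:liminf} if $\rho\ge\gamma$.

\subsection{Proof of Theorem \ref{thm:floor}}

In part (a), $h_{n-1}\le\log(1/b_{n-1})$ for large $n$. Hence $\alpha_n\to0$ by Lemma~\ref{lem:depth}, and Lemma~\ref{lem:defect} applies.

For part (b), let $R\ge0$ be an upper bound on $1/r_n-1/r_{n-1}$. Choose $a\le1/8$ so small that
\begin{equation}
\label{eq:achoice}
\frac c{16a}\ge cR+\log\frac{64}a=cR+K .
\end{equation}
Use the limit sets \eqref{eq:trapsets} and the sets $\cP_n$ of Section~\ref{sec:trap}, with
\begin{equation*}
\Lambda_n\defeq\frac c{8\eta_n}+2\log\frac1a,\qquad
\beta_n\defeq e^{-\Lambda_n}\le a^2,\qquad s\defeq\sqrt{\beta_1}.
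\end{equation*}
Let $\cQ_0\defeq\cQ$, and let $\cQ_n\defeq\{Q\in\cQ:Q\ge\beta_n\}$ for $n\ge1$.

If $P[x,y]\in\cP_n$, then $x,y\ge xy\ge\beta_n$ and $z\ge1/2$. So both $P[x,y]$ and $Q[x,y]$ have all entries at least $\beta_n$. In particular, the second step of \eqref{eq:aam} is unchanged, and \eqref{eq:rec} and \eqref{eq:trapped} still hold.

For large $n$ we have $\Lambda_n=c/(2r_n)+2\log(1/a)$. Hence $\beta_n\ge e^{-c/r_n}$ eventually, and $\sqrt{\beta_n}=o(r_n)$. Mixing with the uniform distribution shows that $d_H(\cQ_n,\cQ)\le4\beta_n$. With \eqref{eq:haus}, the two distances add up to at most $r_n/2+o(r_n)$.

It remains to show that $L_n\ge\Lambda_n$ for all $n$. This holds for $n=1$. Since $1/\eta_n=\max\{4/r_n,1/a\}$, we have $\Lambda_{n-1}\ge\Lambda_n-cR/2$. Also $\eta_n/(2a)\le1/2$ and $\eta_n\Lambda_n\ge c/8$. By \eqref{eq:achoice},
\begin{equation*}
\Big(1+\frac{\eta_n}{2a}\Big)\Lambda_{n-1}-K\ge\Lambda_n+\frac c{16a}-cR-K\ge\Lambda_n .
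\end{equation*}
Induction with \eqref{eq:rec} gives $L_n\ge\Lambda_n\to\infty$, and \eqref{eq:trapped} finishes the proof.

\section{Estimated Linear Constraints}
\label{sec:est}

\subsection{Setting}

Suppose now that $\cP_n$ is defined by linear constraints computed from data. In all our counterexamples, the coefficients of a constraint change with time. For equality constraints this is unavoidable.

\begin{theorem}
\label{thm:parallel}
Suppose that, in an instance, $\cP=\{P\in\cM:TP=m\}$ and $\cP_n=\{P\in\cM:TP=m_n\}$ for a fixed matrix $T$. Then $D(P_n\Vert Q_n)\to D^*$, with no condition on the rates.
\end{theorem}

\begin{proof}
Since $P_n$ is positive, $g_n$ is orthogonal to every $u$ with $Tu=0$ and $\sum_\sigma u(\sigma)=0$. Hence $\ip{P}{g_n}$ is the same for all $P\in\cP$. Along any subsequence on which $P_n$ tends to some $\bar P\in\cP$, Lemma~\ref{lem:cont} and \eqref{eq:vf} give
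\begin{equation*}
\ip{\bar P}{g_n}=D(\bar P\Vert Q_{n-1})-D(\bar P\Vert P_n)\ge f_{n-1}(\bar P)-o(1)=v_n-o(1).
\end{equation*}
By compactness, $\alpha_n\to0$. Now apply Lemma~\ref{lem:defect}.
\end{proof}

\subsection{Application: Mixtures and Sample Average Constraints}

In the mixture problem of \cite[Section IV-B]{nsw}, the set $\cQ$ consists of the distributions $Q(i,y)=c_i\mu_i(y)$, where the $\mu_i$ are known and positive. The set $\cP_n$ consists of the distributions whose $y$-marginal is the empirical distribution of $n$ i.i.d.\ samples from the mixture. Start the algorithm from positive weights once every value of $y$ has been observed. Rescaling each $P(\cdot,y)$ shows that $\cP_n\to\cP$ almost surely. Theorem~\ref{thm:parallel} then gives \eqref{eq:lim} almost surely, with no lower bound on the weights $c_i$.

The outcome changes when a coefficient is estimated. Let $\xi_1,\xi_2,\dots$ be independent and uniform on $\{-1,1\}$, and consider the random cost vectors $F_l\defeq(\xi_l,0,-1,-1)$. Take $\cP$ and $\cQ_n=\cQ$ from Section~\ref{sec:jump}, and let
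\begin{equation}
\label{eq:saa}
\cP_n\defeq\Big\{P\in\cP:\frac1n\sum_{l=1}^n\ip{P}{F_l}\le0\Big\}.
\end{equation}

\begin{theorem}
\label{thm:iid}
For the sets \eqref{eq:saa}, almost surely $\eps_n=O(\sqrt{\log\log n/n})$ and, for every positive $Q_0\in\cQ$,
\begin{equation*}
D^*=\liminf_{n\to\infty}D(P_n\Vert Q_n)<\limsup_{n\to\infty}D(P_n\Vert Q_n).
\end{equation*}
\end{theorem}

\begin{proof}
Let $W_n\defeq\xi_1+\dots+\xi_n$. The sets \eqref{eq:saa} are those of \eqref{eq:jumpsets} with $t_n=W_n/n$. The bound on $\eps_n$ follows from the law of the iterated logarithm.

Each positive $P\in\cP$ lies in $\cP_n$ for all large $n$. For such $n$, \eqref{eq:three}, \eqref{eq:four}, and $v_n\le D(P_n\Vert Q_{n-1})$ give
\begin{equation*}
v_n\le f(P)+D(P\Vert Q_{n-1})-D(P\Vert Q_n).
\end{equation*}
Summing yields $\liminf_nv_n\le f(P)$. Positive points are dense in $\cP$, so $\liminf_nv_n=D^*=0$.

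Let $E_j$ be the event that $W_k\le0$ for all $j\le k\le2j$. By independence of increments and Kolmogorov's maximal inequality,
\begin{equation*}
\Pp(E_j)\ge\tfrac34\,\Pp\big(W_j\le-2\sqrt j\big).
\end{equation*}
The right side has a positive limit by the central limit theorem. So infinitely many $E_j$ occur with positive probability, and by the Hewitt--Savage zero-one law they do so almost surely.

When $E_j$ occurs, let $n$ be the first time after $2j$ with $W_n=1$. This time is almost surely finite by recurrence. Then $t_n=1/n$, and $t_k\le0$ for $n/2<k<n$. Lemma~\ref{lem:jump} therefore applies almost surely with $c=1$.
\end{proof}

\section{Conclusions}
\label{sec:concl}

For admissible sets on a finite alphabet and a positive starting point, we characterized the rates under which each conclusion of Theorem~\ref{thm:nsw} survives the removal of the floor. Both thresholds lie at the scale $1/n$ and concern only the first set. At rates $r_n=n^{-\gamma}$ with $0<\gamma\le1$, the constant floor can be lowered to $\exp(-o(1/r_n))$, but not to $\exp(-c/r_n)$. These are worst-case statements over the limit sets. We have not characterized the individual pairs $(\cP,\cQ)$ for which a trap exists.

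\end{document}
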